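# THE PERTURBED SION THEOREM FOR LIPSCHITZ FUNCTIONS: THE SHARP EXPONENT IN TOTAL DIMENSION $N$ AND A COUNTEREXAMPLE IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Georgiev obtained a perturbed minimax theorem for convex-concave functions with one non-compact domain. We examine how far it extends to the quasi-convex-quasi-concave functions of Sion's theorem. For 1-Lipschitz functions of this kind on closed convex sets of total dimension $N$, a point with duality gap $\eta$ lies within distance 1, in each variable, of a point which becomes a saddle point after perturbations with Lipschitz constant $C_N\eta^{1/N}$. For every $N$ and $0<\eta<1$, an example shows that $\eta^{1/N}/100$ is not enough.

The same construction gives a bounded Lipschitz function in Hilbert space, with one compact domain, for which no perturbations with small Lipschitz constants produce a saddle point. On the other hand, such perturbations exist in all Banach spaces if one domain is compact and the function is bounded, Lipschitz and quasi-convex-quasi-concave with the other domain enlarged to a uniform neighborhood.

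2020 *Mathematics Subject Classification*. Primary 49J35; Secondary 26B25, 49J52.

*Key words and phrases.* Ekeland's variational principle, Sion's minimax theorem, quasi-convex functions, saddle points.

## 1. INTRODUCTION

The variational principles of Ekeland [4] and Borwein-Preiss [1] turn an approximate minimum into an exact one by a small perturbation. Georgiev [6] proved a parametric form of the second principle. He deduced that a game with convex losses and one non-compact strategy set has a Nash equilibrium after small convex perturbations ([6], Theorem 4.1). For two players he presents this as a perturbed version of Sion's theorem [9]. Sion's theorem requires only quasi-convexity, as does the selection lemma on which [6] is built, but the perturbed theorem assumes convexity. We study whether this assumption can be removed.

Let $X,Y$ be non-empty convex subsets of Banach spaces. A continuous $f:X\times Y\to\mathbb R$ is a *Sion function* if every $f(\cdot,y)$ is quasi-convex and every $f(x,\cdot)$ is quasi-concave. We call $(\bar x,\bar y)$ an *$\varepsilon$-saddle point* if

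$$f(\bar x,y)-\varepsilon|y-\bar y|\le f(\bar x,\bar y)\le f(x,\bar y)+\varepsilon|x-\bar x|\qquad\forall x\in X,\ y\in Y.\tag{1}$$

Equivalently, it is a saddle point of $f(x,y)+b_1(x)-b_2(y)$ for some $\varepsilon$-Lipschitz functions $b_1,b_2$, which can be taken convex. The *duality gap* of $(x_0,y_0)$ is $\sup f(x_0,\cdot)-\inf f(\cdot,y_0)$.

For convex-concave functions on closed convex sets in Euclidean spaces, a point with gap $\eta$ is within distance $\lambda$ of an $(\eta/\lambda)$-saddle point. This follows by adding $\eta(|x-x_0|^2-|y-y_0|^2)/(2\lambda^2)$ to $f$; see McLinden [7] for Ekeland-type results in the convex-concave setting. We show that for 1-Lipschitz Sion functions in total dimension $N$ the correct order is $(\eta/\lambda)^{1/N}$. The upper bound holds however the dimension is divided between $X$ and $Y$ (Theorem 3.1). The lower bound is attained when it is divided as evenly as possible (Theorem 3.2).

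It follows that the perturbed Sion theorem holds for Lipschitz functions in finite dimensions (Corollary 4.1). It fails in $\ell_2$, even when (1) is required only locally (Theorem 4.2). It holds again, in all Banach spaces, when the assumptions are satisfied on a uniform neighborhood of the non-compact domain (Theorem 4.3). In these positive results one cannot weaken the Lipschitz condition to another modulus of continuity, ask for differentiable perturbations, or pass to games which are not zero-sum (Example 4.4).

The principle of [6] was developed for convex functions by Veselý [11] and by Deville and Procházka [3], who also give counterexamples concerning its assumptions. Without convexity, Topalova and Zlateva [10] obtain well-posedness at a residual set of parameters. Gaumont, Kamburova and Revalski [5] treat sup-inf problems with bounded continuous perturbations. These results do not give (1) for Sion functions, and we know of no earlier estimate of the kind proved here.

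## 2. NEARLY OPTIMAL DISCS

Denote by $B(x,r)$ the closed ball. We say that $f$ is 1-Lipschitz if it is so in each variable. We use Sion's theorem in the following form: if $f$ is a Sion function and $Y$ is compact, then $\inf_x\max_y f=\max_y\inf_x f$. In Sections 2 and 3 all spaces are Euclidean.

The first lemma uses monotonicity along rays, an idea familiar from the differentiability theory of quasi-convex functions (cf. [2]).

**Lemma 2.1.** *For every $k$ there is $M\ge1$ with the following property. Let $h$ be continuous and quasi-convex on the open unit ball of $\mathbb R^k$, with oscillation at most $\kappa$. Then every $u$ outside a set of normalized measure at most $1/10$ satisfies*

$$|u|<1-1/M,\qquad h(u')\ge h(u)-M\kappa|u'-u|\quad\text{whenever }|u'-u|\le1/M.\tag{2}$$

*Proof.* Choose $t$ so that $\{h<t\}$ has measure at most $1/100$ and $\{h\le t\}$ has measure at least $1/100$. The second set is convex, so it contains a ball $B(z,c)$ with $c=c(k)>0$. The function $\tilde h=\max\{h,t\}$ is quasi-convex and non-decreasing along rays from $z$.

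Discard the points within $1/M$ of the unit sphere or of the convex set $\{h<t\}$. Their measure is at most $1/100+O_k(1/M)$. Discard also those $u$ for which

$$\tilde h(u)-\tilde h(u'')>\tfrac12cM\kappa|u-u''|\quad\text{for some }u''\in[z,u].$$

By the rising sun lemma they occupy length at most $2/(cM)$ on each ray, so their measure is $O_k(1/M)$. Fix $M>1/c$ so that at most $1/10$ has been discarded.

Let $u$ be a remaining point and $0<d=|u'-u|\le1/M$. The point $u''=u+(d/c)(z-u)$ is a convex combination of $u'$ and a point of $B(z,c)$, and $|u''-u|\le2d/c$. Hence $h(u')=\tilde h(u')\ge\tilde h(u'')\ge h(u)-M\kappa d$. $\square$

A *$k$-disc* is a closed ball in a $k$-dimensional affine subspace. A point is a 0-disc of any radius. The next lemma shows that each dimension missing from a pair of nearly optimal discs costs at most one factor $\varepsilon$.

**Lemma 2.2.** *Let $N=n+m$. There are $c_1,\dots,c_N>0$, depending only on $N$, with the following property. Let $X\subset\mathbb R^n$, $Y\subset\mathbb R^m$ be compact and convex, and let $f$ be a 1-Lipschitz Sion function on $X\times Y$. Let $P\subset X$, $Q\subset Y$ be discs of radius $r$ with $\dim P+\dim Q=j\ge1$. Suppose that $0<\varepsilon\le1$ and*

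$$f\le b\ \text{ on }P\times Y,\qquad f\ge a\ \text{ on }X\times Q,\qquad b-a\le c_j\varepsilon^{N-j+1}r.$$

*Then $f$ has an $\varepsilon$-saddle point $(\bar x,\bar y)$ with $\operatorname{dist}(\bar x,P)\le\varepsilon r$ and $\operatorname{dist}(\bar y,Q)\le\varepsilon r$.*

*Proof.* We use downward induction on $j$. Rescale so that $r=1$ and both discs are centered at 0. Put $\kappa=b-a$ and $\theta=\varepsilon/24$. Let $M$ serve in Lemma 2.1 for all $k\le N$, and take $c_j$ so small that $M\kappa\le\theta$.

Let $X_0=X\cap B(0,3)$ and $Y_0=Y\cap B(0,3)$. It suffices to find an $\varepsilon$-saddle point on $X_0\times Y_0$ whose components are within $\varepsilon/4$ of $P$ and $Q$. Indeed, for $x\in X\setminus X_0$ we then have

$$f(\bar x,\bar y)-f(x,\bar y)\le\kappa+\varepsilon/2\le\varepsilon|x-\bar x|,$$

and similarly in $y$.

*Step 1. Choice of a slice.* Let $\pi,\pi'$ be the orthogonal projections onto the spans of $P,Q$. For $u,w$ in the relative interiors of $P,Q$, let $V(u,w)$ be the minimax value of $f$ on

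$$\{x\in X_0:\pi x=u\}\times\{y\in Y_0:\pi'y=w\}.$$

These slices depend continuously on $u,w$ in the Hausdorff metric, so $V$ is continuous. Its min-max expression shows that it is quasi-convex in $u$, and its max-min expression shows that it is quasi-concave in $w$. Also $a\le V\le b$.

Let $G$ be the set of pairs $(u,w)$ such that (2) holds for $V(\cdot,w)$ at $u$ and for $-V(u,\cdot)$ at $w$. For a 0-disc the condition is void. By Fubini's theorem $G$ has normalized measure at least $4/5$. For $(u,w)\in G$ put

$$A=\{u':(u',w)\in G,\ V(u',w)\le V(u,w)\},$$
$$A'=\{w':(u,w')\in G,\ V(u,w')\ge V(u,w)\}.$$

For fixed $w$, the points $u$ for which $A$ has measure less than $1/4$ form a set of measure at most $1/4$. The same holds for $A'$ with the variables exchanged. We can therefore fix $(u,w)\in G$ such that both sets have measure at least $1/4$.

Put $v=V(u,w)$, $\rho_i=2^{-i}/M$ and $\kappa_i=M\kappa\rho_i$. For $i\ge1$ let

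$$X_i=\{x\in X_0:|\pi x-u|\le\rho_i\},\qquad Y_i=\{y\in Y_0:|\pi'y-w|\le\rho_i\}.$$

For $i\ge0$ define the convex sets

$$K_i=\{x\in X_0:f(x,\cdot)\le v+\kappa_i\text{ on }Y_i\},\qquad L_i=\{y\in Y_0:f(\cdot,y)\ge v-\kappa_i\text{ on }X_i\}.$$

Then $P\subset K_0$ and $Q\subset L_0$. For $i\ge1$ and $u'\in A$, Sion's theorem and (2) give

$$\min_{x\in X_0,\ \pi x=u'}\ \max_{y\in Y_i}f(x,y)=\max_{|w'-w|\le\rho_i}V(u',w')\le v+\kappa_i.$$

Thus $\pi K_i\supset A\ni u$ for all $i$, and likewise $\pi'L_i\supset A'\ni w$. Choose $x_i\in K_i$, $y_i\in L_i$ with $\pi x_i=u$, $\pi'y_i=w$, starting with $x_0=u$, $y_0=w$.

*Step 2. Convergence, or one more dimension.* Suppose first that

$$|x_{i+1}-x_i|\le\theta\rho_i,\qquad|y_{i+1}-y_i|\le\theta\rho_i\tag{3}$$

for all $i$. This is automatic if $j=N$. Then $(x_i,y_i)$ converges to a saddle point $(\bar x,\bar y)$ of $f$ on $\bigcap X_i\times\bigcap Y_i$. In this case set $I=\infty$.

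Otherwise let $I$ be the first index for which (3) fails. By symmetry assume that $|y_{I+1}-y_I|>\theta\rho_I$. Put $l=\dim Q$. In this step all unnamed bounds depend only on $N$.

The convex set $\pi'L_I$ is bounded and its measure is bounded below. Hence it contains a regular $l$-simplex of size bounded below. Lift its vertices to $L_I\subset B(0,3)$. The lifted simplex contains an $l$-disc of radius bounded below, lying in the graph of an affine map of bounded slope over the span of $Q$. The vector $y_{I+1}-y_I$ is orthogonal to that span, so its angle with the disc is bounded below.

Shrink the disc towards $y_I$ in the ratio $\theta\rho_I/6$. Take its convex hull with the initial part of $[y_I,y_{I+1}]$ of length $\theta\rho_I$. This hull contains an $(l+1)$-disc

$$Q'\subset\operatorname{conv}(L_I\cup\{y_{I+1}\})\cap B(y_I,\theta\rho_I)$$

of radius $r'=c\theta\rho_I$, where $c=c(N)\in(0,1]$. The same argument without the segment gives, for a suitable $c$, a disc $P'\subset K_I\cap B(x_I,\theta\rho_I)$ of radius $r'$ and dimension $\dim P$.

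We have $P'\subset X_{I+1}$ and $Q'\subset Y_{I+1}$. Moreover $f\le v+\kappa_I$ on $P'\times Y_{I+1}$ and, by quasi-concavity, $f\ge v-\kappa_I$ on $X_{I+1}\times Q'$. If $c_j$ is small enough, then $2\kappa_I\le c_{j+1}\theta^{N-j}r'$. The induction hypothesis gives a $\theta$-saddle point $(\bar x,\bar y)$ on $X_{I+1}\times Y_{I+1}$ with $|\bar x-x_I|,|\bar y-y_I|\le2\theta\rho_I$.

*Step 3. The remaining points.* In both cases (3) gives

$$|\bar x-x_i|\le2\theta\rho_i,\qquad|\bar y-y_i|\le2\theta\rho_i\qquad\text{for all finite }i\le I.$$

In particular $\bar x,\bar y$ are within $\varepsilon/4$ of $P,Q$. If $x\in X_i\setminus X_{i+1}$ with $i\le I$, then $|x-\bar x|\ge\rho_i/4$ and

$$f(\bar x,\bar y)-f(x,\bar y)\le f(x_i,\bar y)-f(x,y_i)+4\theta\rho_i\le2\kappa_i+4\theta\rho_i\le\varepsilon|x-\bar x|.$$

The other points of $X_0$ were treated in Step 2. The inequality in $y$ is symmetric. $\square$

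## 3. THE VARIATIONAL PRINCIPLE AND ITS SHARPNESS

**Theorem 3.1.** *Let $X\subset\mathbb R^n$, $Y\subset\mathbb R^m$ be closed and convex, $N=n+m\ge1$, and let $f$ be a 1-Lipschitz Sion function on $X\times Y$. Let $\eta,\lambda>0$, and suppose that $(x_0,y_0)$ has duality gap at most $\eta$. Then $f$ has an $\varepsilon$-saddle point $(\bar x,\bar y)$ with*

$$|\bar x-x_0|\le\lambda,\qquad|\bar y-y_0|\le\lambda,\qquad\varepsilon=C_N(\eta/\lambda)^{1/N},$$

*where $C_N$ depends only on $N$.*

*Proof.* Put $C_N=(4/c_1)^{1/N}$. We may assume $\varepsilon\le1$, since every point is a 1-saddle point. Let $a=\inf f(\cdot,y_0)$, $b=\sup f(x_0,\cdot)$ and $R=\lambda+(\eta+2\lambda)/\varepsilon$. It suffices to work on $X'=X\cap B(x_0,R)$ and $Y'=Y\cap B(y_0,R)$. Indeed, for $|x-x_0|>R$ a point located as in the statement satisfies

$$f(\bar x,\bar y)-f(x,\bar y)\le\eta+2\lambda\le\varepsilon|x-\bar x|,$$

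and similarly in $y$.

By Sion's theorem $f$ has a saddle point $(x^*,y^*)$ on $X'\times Y'$, with value in $[a,b]$. If both components are within $\lambda$ of $x_0,y_0$, we are done. Otherwise assume, by symmetry, that $|x^*-x_0|>\lambda$. Then $f\le b$ on $[x_0,x^*]\times Y'$. Apply Lemma 2.2 with $j=1$, $Q=\{y_0\}$ and $P$ the initial part of $[x_0,x^*]$ of length $\lambda/2$. $\square$

**Theorem 3.2.** *Let $N\ge1$ and $0<\eta<1$. There are a closed convex set $X\subset\mathbb R^{\lceil N/2\rceil}$ containing 0, a compact convex set $Y\subset\mathbb R^{\lfloor N/2\rfloor}$ and a 1-Lipschitz Sion function $f$ of class $C^\infty$ on $X\times Y$ such that:*

(i) *the oscillation of $f$, and hence every duality gap, is at most $\eta$;*

(ii) *for $\varepsilon=\eta^{1/N}/100$ there is no $\varepsilon$-saddle point with $|\bar x|\le1$.*

We build $f$ by adding one coordinate at a time. Each new coordinate carries a zigzag on a much smaller scale than the previous ones, in the spirit of Nash's construction in [8].

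A *box* is a finite product of non-degenerate closed intervals, possibly unbounded. The empty product is a point. A $C^\infty$ function $f$ on a product $X\times Y$ of boxes is *admissible* if:

(A1) $\sup|\nabla_xf|<1$ and $\sup|\nabla_yf|<1$.

(A2) $f_{xx}[h,h]>0$ for all non-zero $h\perp\nabla_xf$, and $f_{yy}[h,h]<0$ for all non-zero $h\perp\nabla_yf$. Outside some compact set these inequalities hold for all $h\ne0$.

(A3) The outward normal derivative of $f$ is positive on the facets of $X$ and negative on the facets of $Y$.

By (A2), $f(\cdot,y)$ has no interior maximum on a segment and $f(x,\cdot)$ has no interior minimum. So an admissible function is a 1-Lipschitz Sion function.

We call $(\bar x,\bar y)$ an *$(\varepsilon,\rho)$-saddle point* if (1) holds for $|x-\bar x|<\rho$ and $|y-\bar y|<\rho$. These points form a closed set. By (A3), the directions $-\nabla_xf$ and $\nabla_yf$ point into $X$ and $Y$. Therefore

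$$|\nabla_xf|\le\varepsilon\ \text{ and }\ |\nabla_yf|\le\varepsilon\quad\text{at every }(\varepsilon,\rho)\text{-saddle point.}\tag{4}$$

If a compact set $D$ contains no $(\varepsilon,\rho)$-saddle point, then the defining inequalities fail on $D$ by a uniform margin. This gives the following stability property.

(S) No function uniformly close enough to $f$ has an $(\varepsilon,\rho)$-saddle point over such a set $D$. This includes functions of additional coordinates, since those coordinates can be frozen.

**Lemma 3.3.** *Let $f$ be admissible, $D\subset X\times Y$ compact, $0<\varepsilon<1/100$ and $\rho,c>0$. Suppose that $|\nabla_yf|\ge c$ at every $(\varepsilon,\rho)$-saddle point in $D$. Then for all sufficiently small $\delta>0$ there is an admissible function $\tilde f((x,\xi),y)$ on $(X\times[-2\delta,2\delta])\times Y$ such that $\sup|\tilde f-f|=O(\delta)$ and*

$$|\nabla_{(x,\xi)}\tilde f|\ge c':=\frac{c}{100\varepsilon}$$

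*at every $(\varepsilon,\rho)$-saddle point of $\tilde f$ with $(x,y)\in D$. A first-order partial derivative which vanishes nowhere for $f$ vanishes nowhere for $\tilde f$. The same holds with the roles of $x$ and $y$ exchanged.*

*Proof.* The last assertion follows on replacing $f(x,y)$ by $-f(y,x)$. Write $p=(x,y)$.

*Step 1. Construction.* Put $q(p)=|\nabla_yf(p)|/(4\varepsilon)$, $q_0=c/(8\varepsilon)=12.5\,c'$ and $\beta=8c'$. Let $\Sigma$ be the compact set of $(\varepsilon,\rho)$-saddle points in $D$ at which $|\nabla_xf|\le3c'$. By (4) it lies in the relatively open set

$$O=\{|\nabla_xf|<4c',\ q_0<q<1/2\}.$$

Choose a smooth $\chi$ with values in $[0,1]$ and compact support in $O$, equal to 1 on an open neighborhood $O'$ of $\Sigma$. Put $\alpha=\chi\cdot(1-q)$.

There are $h_0>0$ and a smooth periodic function $z$, with $|z|\le1$ and $|z'|\le1$, such that

$$\forall\omega\in\mathbb R\quad\exists h\in[h_0,1]:\qquad|z(\omega+h)-z(\omega)|>(1-q_0/2)h.\tag{5}$$

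Indeed, for the triangle wave with slopes $\pm1$ some $h\in(0,1]$ works at each $\omega$. By compactness finitely many values of $h$ suffice, with a uniform margin, and a fine mollification preserves the inequalities.

Let $d=q_0h_0/6$ and $\nu(s)=\sqrt{s^2+d^2}$. Fix $0<\mu\le c'/10$ with $\sup|\nabla_xf|+4\mu<1$. None of these choices depends on $\delta$. Define

$$H(p,\xi,t)=f(p)+\delta\beta\alpha(p)\,\nu\!\left(\frac\xi\delta-z\Big(\frac t{\beta\delta}\Big)\right)+\frac{\mu\xi^2}\delta-t.$$

Then $J:=-H_t=1+\alpha\nu'z'$ lies in $[1-\alpha,2]$ and is bounded away from 0. Hence $H=0$ has a unique solution $t=\tilde f(p,\xi)$. It is smooth, $\sup|\tilde f-f|=O(\delta)$, and

$$\nabla_p\tilde f=\frac{\nabla_pf+O(\delta)}J,\qquad\partial_\xi\tilde f=\frac{\beta\alpha\nu'+2\mu\xi/\delta}J.\tag{6}$$

The term $O(\delta)$ in (6) vanishes off the compact support of $\alpha$. This proves the assertion about non-vanishing partial derivatives.

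*Step 2. Admissibility.* On the support of $\alpha$ we have $J\ge q>q_0$. So there

$$|\nabla_y\tilde f|\le4\varepsilon+O(\delta),\qquad|\nabla_{(x,\xi)}\tilde f|\le\frac{4c'+\beta+4\mu}{q_0}+O(\delta)\le\frac{12.4}{12.5}+O(\delta).$$

Off this support $\tilde f=f+\mu\xi^2/\delta$. This gives (A1).

Condition (A3) persists on the old facets by (6). On the facets $\xi=\pm2\delta$, the numerator of $\partial_\xi\tilde f$ has the sign of $\xi$.

Take a compact set containing the support of $\alpha$ and the exceptional set in (A2). For $p$ outside it, the two Hessians of $\tilde f$ are definite with the required signs. On it, compactness gives $\gamma,\Gamma>0$ such that

$$f_{xx}[h,h]\ge\gamma|h|^2-\Gamma(\nabla_xf\cdot h)^2.$$

Let $(h,k)\ne0$ be orthogonal to $\nabla_{(x,\xi)}\tilde f$. By (6), $\nabla_xf\cdot h=O(|k|+\delta|h|)$. The second derivative of $\tilde f$ in the direction $(h,k)$ equals that of $H$, at fixed $t$, divided by $J$. Since $\nu''\ge0$, this derivative of $H$ is at least

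$$(\gamma-O(\delta))|h|^2-O(|h||k|)-O(k^2)+2\mu k^2/\delta,$$

which is positive for small $\delta$. If $h\perp\nabla_y\tilde f$, then $\nabla_yf\cdot h=O(\delta|h|)$ and $H_{yy}=f_{yy}+O(\delta)$. The corresponding estimate for $f_{yy}$ completes the proof of (A2).

*Step 3. The saddle points.* Consider an $(\varepsilon,\rho)$-saddle point $(p,\xi)$ of $\tilde f$ with $p\in D$. By (S), for small $\delta$ either $|\nabla_xf(p)|>3c'$ or $p\in O'$. In the first case (6) gives $|\nabla_x\tilde f|\ge c'$.

So let $p\in O'$, where $\alpha=1-q>1/2$. Put $t=\tilde f(p,\xi)$ and $\omega=t/(\beta\delta)$. If $|\xi/\delta-z(\omega)|\ge d$, then $|\nu'|\ge1/\sqrt2$ and

$$|\partial_\xi\tilde f|\ge\tfrac12\big(\beta/(2\sqrt2)-4\mu\big)\ge c'.$$

It remains to exclude the case $|\xi/\delta-z(\omega)|<d$. Take $h$ from (5). Then

$$\nu\big(\xi/\delta-z(\omega+h)\big)-\nu\big(\xi/\delta-z(\omega)\big)\ge(1-q_0/2)h-3d\ge(1-q)h.$$

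Move $y$ a distance $\ell=3\beta\delta h/(4\varepsilon)$ in the direction of $\nabla_yf(p)$, and call the new point $p_1$. By (A3) and compactness, $p_1\in X\times Y$ and $\ell<\rho$ for small $\delta$, uniformly in $p$. Since $f(p_1)-f(p)=3q\beta\delta h+O(\delta^2)$, we get

$$H(p_1,\xi,t+\beta\delta h)\ge\beta\delta h\big(3q+(1-q)^2-1\big)-O(\delta^2)\ge q_0\beta h_0\delta-O(\delta^2)>0.$$

Thus $\tilde f(p_1,\xi)>t+\beta\delta h=t+\frac43\varepsilon\ell$, which contradicts the saddle point inequality. $\square$

*Proof of Theorem 3.2.* Start with $X=[0,\infty)$, $Y$ a point, and the admissible function $f(s)=\frac\eta2e^{-s}$. For $s\le1$ its derivative has modulus at least $\eta/6$. Apply Lemma 3.3 $N-1$ times, with $\rho=1$ and $D=\{s\le1\}$, adding coordinates to $Y$ and $X$ in turn. Take the numbers $\delta$ so small that (i) holds.

At any $(\varepsilon,1)$-saddle point of the final function with $s\le1$, one of the two gradients has norm at least

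$$\frac{\eta}{6(100\varepsilon)^{N-1}}=\frac{100\varepsilon}6>\varepsilon.$$

By (4) there is no such point. $\square$

**Remark 3.4.** The two theorems determine the best exponent in terms of $N=n+m$. We do not determine it for a prescribed pair with $|n-m|\ge2$.

## 4. APPLICATIONS TO THE PERTURBED SION THEOREM

We return to the setting of [6], in which $X$ is closed and convex and $Y$ is compact and convex. If $F(x)=\max_yf(x,y)$ is bounded below on $X$, Sion's theorem gives points with arbitrarily small duality gap. So Theorem 3.1 has the following consequence.

**Corollary 4.1.** *If $X$ and $Y$ are finite-dimensional, $f$ is a Lipschitz Sion function and $F$ is bounded below on $X$, then $f$ has an $\varepsilon$-saddle point for every $\varepsilon>0$.*

In infinite dimensions this is false.

**Theorem 4.2.** *There are a closed, convex, locally compact set $X\subset\ell_2$, a compact convex set $Y\subset\ell_2$ and a bounded 1-Lipschitz Sion function $f$ on $X\times Y$ which has no $(1/200,\rho)$-saddle point for any $\rho>0$. In particular, $f(x,y)+b_1(x)-b_2(y)$ never has a saddle point near which $b_1$ and $b_2$ are $(1/200)$-Lipschitz.*

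*Proof.* Let $\varepsilon=1/200$, so that $c'=2c$ in Lemma 3.3. Start with $f_0(s)=e^{-s}/2$ on $[0,\infty)$.

Suppose that $f_{k-1}$ is admissible and $\partial_sf_{k-1}$ vanishes nowhere. Then $|\nabla_xf_{k-1}|$ has a positive lower bound on the compact set $\{s\le k\}$. Apply Lemma 3.3 over this set with $\rho=1/k$, to the two variables in turn, until the bound exceeds $\varepsilon$. By (4) we obtain an admissible $f_k$ with no $(\varepsilon,1/k)$-saddle point in $\{s\le k\}$, and $\partial_sf_k$ vanishes nowhere.

By (S), the absence of such points persists for all functions within some $\gamma_k>0$ of $f_k$. Choose the numbers $\delta$ to be summable, and so small that for every $k$ all changes made after $f_k$ add up to less than $\min\{\gamma_k,2^{-k}\}$.

Let $X$ and $Y$ be the products of all intervals assigned to the two variables. Then $Y$ is compact in $\ell_2$, and $X$ is the product of a ray and a compact set. The functions $f_k$ converge uniformly on $X\times Y$ to a bounded 1-Lipschitz Sion function $f$. For every $k$, it has no $(\varepsilon,1/k)$-saddle point with $s\le k$. $\square$

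The set $X$ in this example has empty interior. The next theorem shows that the example cannot be extended to a uniform neighborhood of $X$. Neighborhoods of this kind also occur in hypothesis (H) of [6].

**Theorem 4.3.** *Let $X$ be a closed convex subset and $Y$ a compact convex subset of Banach spaces. Let $f$ be a Lipschitz Sion function on $(X+B(0,r_0))\times Y$ for some $r_0>0$, and let $F$ be bounded below on $X$. Then the restriction of $f$ to $X\times Y$ has an $\varepsilon$-saddle point for every $\varepsilon>0$.*

*Proof.* We may assume that $f$ is 1-Lipschitz and $\varepsilon<1$, and it suffices to find a $5\varepsilon$-saddle point. Put

$$\vartheta=\min\{1,r_0/(1+\operatorname{diam}Y)\},\qquad\kappa=\vartheta\varepsilon^5/128.$$

*Step 1. A direction of descent.* By Ekeland's principle there is $x_0\in X$ with $v:=F(x_0)\le\inf_XF+\kappa$ and $F(x)\ge v-\kappa|x-x_0|$ on $X$. By Sion's theorem there are $y_i\in Y$ such that $f(\cdot,y_0)\ge v-\kappa$ on $X$ and $f(\cdot,y_i)\ge v-\kappa2^{-i}$ on $X\cap B(x_0,2^{-i})$.

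Consider the polygonal path through the points

$$(1,y_0),\ (\tfrac12,y_0),\ (\tfrac12,y_1),\ (\tfrac14,y_1),\ (\tfrac14,y_2),\dots$$

By quasi-concavity, every $(r,y)$ on it satisfies $f(\cdot,y)\ge v-2\kappa r$ on $X\cap B(x_0,r)$. The function

$$\sigma(r,y)=\sup_{x\in X}\frac{(v-2\kappa r-f(x,y))_+}{\max\{r,|x-x_0|\}}$$

is continuous for $r>0$ and vanishes at $(1,y_0)$. If $\sigma<2\varepsilon$ on the whole path, then $x_0$ and any cluster point of $(y_i)$ form a $2\varepsilon$-saddle point.

Otherwise fix $(r,y)$ on the path with $\sigma(r,y)=2\varepsilon$, and put $a=v-2\kappa r$. Then

$$f(\cdot,y)\ge a\ \text{ on }X\cap B(x_0,r),\qquad f(x,y)\ge a-2\varepsilon|x-x_0|\quad\forall x\in X.\tag{7}$$

There is also $x_1\in X$ with $R:=|x_1-x_0|>r$ and $f(x_1,y)\le a-\varepsilon R$. Comparison with $f(x_1,y_0)$ gives $\varepsilon R\le1+\operatorname{diam}Y$.

*Step 2. Choice of the point.* Put

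$$x(s)=x_0+\frac sR(x_1-x_0),\qquad\ell=\frac{\varepsilon^2r}{16},\qquad k=\frac{2\kappa r}\ell,\qquad\mu=\frac{2k}\varepsilon=\frac{\vartheta\varepsilon^2}2.$$

Consider the pairs $(s,w)\in[0,\ell]\times Y$ such that

$$\varepsilon|w-y|\le k(\ell-s),\qquad f(x(t),w)\ge v-ks-\mu(t-s)\quad\forall t\in[s,2\ell].\tag{8}$$

They form a compact set containing $(\ell,y)$. Take a pair $(s,\bar y)$ with the least $s$, and put $\bar x=x(s)$ and $c=v-ks\in[a,v]$. Note that $|\bar y-y|\le2\kappa r/\varepsilon\le\varepsilon r/8$.

We claim that $f(\bar x,w)\le c+\varepsilon|w-\bar y|$ for all $w\in Y$. If $|w-y|>\varepsilon r/4$, this follows from $f(\bar x,w)\le v+\ell\le c+2\ell$.

Let $|w-y|\le\varepsilon r/4$, and suppose that $kh:=f(\bar x,w)-c>\varepsilon|w-\bar y|$. Since $f(x_1,w)<a$, quasi-convexity gives $f(x(t),w)\ge c+kh$ for $0\le t\le s$. Taking $t=0$ shows that $h\le s$. For $s\le t\le2\ell$,

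$$f(x(t),w)\ge c-\mu(t-s)-kh/\varepsilon\ge c+kh-\mu(t-s+h).$$

So $(s-h,w)$ satisfies (8), contrary to the choice of $s$. This proves the claim. Together with (8), it gives $f(\bar x,\bar y)=c$.

*Step 3. The inequality in $x$.* Let $x\in X$, $d=|x-\bar x|>0$ and $d_0=\vartheta\varepsilon\ell/2$. By (7), $f(x,y)\ge a-4\varepsilon d$. Since $4\kappa r/\varepsilon=\varepsilon d_0$, for $d>d_0$ we obtain

$$f(x,\bar y)\ge c-4\varepsilon d-4\kappa r/\varepsilon\ge c-5\varepsilon d.$$

For $d\le d_0$ put $\theta=2d/(\vartheta\varepsilon R)\le\ell/R$, and write

$$z=(1-\theta)\bar x+\theta x_1=(1-\theta)x+\theta x'.$$

Then $|x'-x_1|\le\vartheta\varepsilon R/2\le r_0$. So $x'$ is in the domain of $f(\cdot,\bar y)$, and $f(x',\bar y)\le a-\varepsilon R/4$. On the other hand, (8) gives

$$f(z,\bar y)\ge c-\mu\theta R=c-\varepsilon d>a-\varepsilon R/4.$$

By quasi-convexity, $f(x,\bar y)\ge f(z,\bar y)\ge c-\varepsilon d$. $\square$

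Finally we show that the other features of [6], Theorem 4.1, do not survive the passage to quasi-convex functions.

**Example 4.4.** (a) *The Lipschitz condition.* Let $\omega$ be a concave modulus of continuity with $\omega(t)/t\to\infty$ as $t\to0$. On $\mathbb R\times[-1,1]$ put

$$f(x,y)=-y-2(\tanh x-y)_+-\omega\big((\tanh x-y)_+\big).$$

This function is bounded and has modulus of continuity $O(\omega)$. It is non-increasing in $x$. In $y$ it increases at rate at least 1 up to $\tanh x$, and then decreases at rate 1. So it is a Sion function, and an $\varepsilon$-saddle point with $\varepsilon<1$ must have $\bar y=\tanh\bar x$. At such a point the right derivative of $f(\cdot,\bar y)$ is $-\infty$. Hence there is no $\varepsilon$-saddle point with $\varepsilon<1$.

(b) *Differentiable perturbations.* With $\omega=0$ the same function is Lipschitz, and concave in $y$. If $b_2$ has Lipschitz constant less than 1, a saddle point of $f+b_1-b_2$ again has $\bar y=\tanh\bar x$. There $f(\cdot,\bar y)$ has left derivative 0 and negative right derivative. So $b_1$ cannot be differentiable at $\bar x$.

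(c) *Games which are not zero-sum.* Let $X=[0,\infty)$ and $Y=[0,1]$. Write $y_k=y$ for even $k$ and $y_k=1-y$ for odd $k$. Give the two players the losses

$$f_1(x,y)=-\sum_{k\ge0}\min\{2^{-k},(x-k-y_k)_+\},\qquad f_2(x,y)=|y-\operatorname{dist}(x,2\mathbb Z)|.$$

Both are bounded and Lipschitz on $\mathbb R\times Y$. The first is monotone in $x$ and the second is convex in $y$. After perturbations with Lipschitz constants less than 1, an equilibrium must have $\bar y=\operatorname{dist}(\bar x,2\mathbb Z)$, so $\bar x=k+\bar y_k$ for some $k$. The right derivative of $f_1(\cdot,\bar y)$ at $\bar x$ is then at most $-1$. Hence the perturbed game has no Nash equilibrium.
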